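\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\dist}{dist}

\title{Weighted sparsity regularization recovers any number of separated sources in elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elvetun and Nielsen introduced a weighted $\ell^1$-method for computing the source term in $-\Delta u+\epsilon u=f$ from boundary data, and they proved that it recovers one local source exactly. We prove that the same weights recover any number of sources and sinks, provided that the distance between any two of them is at least $R$ times the depth of the shallower one. The constant $R$ depends only on the domain and on $\epsilon$. The result holds for measures on Lipschitz domains of dimension at least two and, uniformly in the mesh size, for a finite element discretization on uniform grids. We also show that the separation condition is necessary up to the value of $R$, and we derive error bounds which are linear in the noise level.
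\end{abstract}

\noindent {\bf Mathematics Subject Classification:} 35R30, 47A52, 65F22. \\

\noindent {\bf Keywords:} Inverse source problems, weighted basis pursuit, dual certificates, separation condition, Bergman kernel.

\section{Introduction}
Suppose that we want to locate several point sources and sinks in a bounded domain $\Omega$ by solving
\begin{equation}\label{eq:intro}
\min_{\mu,u}\left\{\frac12\|u-b\|_{L^2(\partial\Omega)}^2+\alpha\int w\,d|\mu|\right\}
\end{equation}
subject to
\begin{equation}\label{eq:state}
-\Delta u+\epsilon u=\mu\quad\mbox{in }\Omega,\qquad \frac{\partial u}{\partial\mathbf n}=0\quad\mbox{on }\partial\Omega .
\end{equation}
Here $b$ is the recorded boundary data, $\epsilon$ and $\alpha$ are positive, and $w$ is a weight. After discretization, the forward map is a matrix $\mathsf A$ with a large null space, and the limit $\alpha\to0$ with exact data $\mathsf A\xx^*$ leads to
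\begin{equation}\label{eq:bp}
\min_{\xx}\|\mathsf W\xx\|_1\quad\textnormal{subject to}\quad\mathsf A\xx=\mathsf A\xx^* .
\end{equation}
Without weights, the computed sources drift to the boundary. Elvetun and Nielsen \cite{EN} therefore employed
\begin{equation}\label{eq:W}
\mathsf W\ee_i=\|\mathsf P\ee_i\|_2\,\ee_i,\qquad \mathsf P=\mathsf A^\dagger\mathsf A .
\end{equation}
Their main result \cite[Theorem 4.2]{EN} is that $\xx^*=\ee_j$ is the only solution of \eqref{eq:bp} when no two columns of $\mathsf A$ are parallel. They also showed that, for general matrices, this does not extend to two sources. Their experiments with \eqref{eq:state} suggest that a few well-separated sources can nevertheless be found, but they left the analysis of several sources, and of an infinite dimensional source space, open.

Subsequent results on several sources assume algebraic properties of the matrix. In \cite{ENbox,ENpot}, recovery is deduced from the existence of a dual certificate. Such a certificate is constructed in \cite[Theorem 4.2]{ENpot} when the vectors $\mathsf P\ee_j$ of the true sources have disjoint supports, and the case of almost disjoint supports is posed as an open problem. The paper \cite{ENS} admits other weighting operators and also treats sources of one sign with almost parallel images, under hypotheses on the Gram matrix. Weighted norms of measures are used in \cite{PTTW,BEN}. We are not aware of an earlier theorem which guarantees, for the weights \eqref{eq:W}, the recovery of two or more interior sources from a condition on their positions alone.

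Conditions on the positions are well known in super-resolution \cite{CFG}, also for kernels which are not translation invariant \cite{BLPF,PKP,PKPfisher}. In that theory the certificate is a sum of kernels and their derivatives, and the total interaction between the sources must be small. As we explain in Section \ref{sec:motivation}, the interactions in the present problem are not summable, so a different construction is needed.

We prove that any number of sources and sinks, with arbitrary magnitudes, is recovered if their positions satisfy
\begin{equation}\label{eq:sep}
|y_i-y_j|\ge R\min\{d(y_i),d(y_j)\},\qquad i\ne j,
\end{equation}
where $d$ is the distance to $\partial\Omega$, plus the mesh size in the discrete case. The constant $R$ is independent of the number of sources and of the mesh (Theorem \ref{thm:main}). We also bound the error of \eqref{eq:intro}-\eqref{eq:state} for noisy data, without putting a pseudo-inverse in the fidelity term (Theorem \ref{thm:noise}). Finally, recovery for all choices of signs forces \eqref{eq:sep} to hold with a smaller constant (Theorem \ref{thm:fail}). This also gives a negative answer to the question raised in \cite[Remark 4.5]{EN}.

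Several of our tools are borrowed. Matching values and gradients at the sources is the method of \cite{CFG}. Gluing local functions with cut-offs, and removing the error by solving an inhomogeneous equation, is a standard technique for holomorphic interpolation, see \cite{BO}. Moving poles out of the domain goes back to Runge's theorem. It is also known that sufficiently separated sequences are interpolating for harmonic Bergman spaces \cite{CY,Tanaka}. Those results control the interpolant up to a constant factor, whereas we need the pointwise bound $|V|\le w$ with constant exactly one.

Section \ref{sec:prelim} introduces the setting, Section \ref{sec:motivation} outlines the argument, and Section \ref{sec:analysis} contains the theorems and their proofs. Some standard facts are verified in two appendices.

\section{Preliminaries}\label{sec:prelim}
Let $\Omega\subset\RR^\nu$, $\nu\ge2$, be a bounded Lipschitz domain, let $\epsilon>0$, and put $a(u,v)=\int_\Omega(\nabla u\cdot\nabla v+\epsilon uv)\,dx$. We treat two settings simultaneously.
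\begin{itemize}
\item \textbf{Continuous setting, $h=0$.} Here $X=\Omega$, $\lambda$ is the Lebesgue measure on $\Omega$, $\mathcal V=H^1(\Omega)$ and $L=-\Delta+\epsilon$.
\item \textbf{Discrete setting, $0<h\le\min\{1,\epsilon^{-1/2}\}$.} Here $\Ob$ is a union of closed cubes of the grid $h\ZZ^\nu$, e.g., the unit square. The cubes are divided by the standard (Kuhn) triangulation, and $\mathcal V$ is the space of first order Lagrange elements with nodes $X=\Ob\cap h\ZZ^\nu$ and nodal basis $\{N_x\}$. We put $\Omega_x=\Omega\cap(x+(-h/2,h/2)^\nu)$ and $\lambda=\sum_{x\in X}|\Omega_x|\delta_x$. The difference operator $L$ is given by $Lv(x)=h^{-\nu}a(v,N_x)$, $x\in X\cap\Omega$. Its stencil does not depend on $x$.
\end{itemize}
The inner product and the norm of $L^2(\lambda)$ are written $(\cdot,\cdot)$ and $\|\cdot\|$.

For $p\in L^2(\partial\Omega)$, let $v_p\in\mathcal V$ solve $a(v_p,\varphi)=\int_{\partial\Omega}p\varphi$ for all $\varphi\in\mathcal V$, and let $\HH$ be the closure in $L^2(\lambda)$ of the set of all $v_p$. Every $v\in\HH$ satisfies $Lv=0$ on $X\cap\Omega$. Evaluation at $x\in X$ is therefore continuous on $\HH$, and we denote its representer by $P\delta_x\in\HH$. The weight and the weighted norm are
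\[
w(x)=\|P\delta_x\|,\qquad \|\mu\|_w=\int_X w\,d|\mu| ,
\]
and $\MM$ is the space of real Radon measures on $X$ with $\|\mu\|_w<\infty$. For $\mu\in\MM$ we define $P\mu\in\HH$ and $K\mu\in L^2(\partial\Omega)$ by
\[
(P\mu,v)=\int v\,d\mu\quad(v\in\HH),\qquad (K\mu,p)_{L^2(\partial\Omega)}=\int v_p\,d\mu\quad(p\in L^2(\partial\Omega)).
\]
Then $\|P\mu\|\le\|\mu\|_w$, and $K$ and $P$ have the same null space. The function $K\mu$ is the trace of the solution of \eqref{eq:state}, defined by transposition. On densities in $L^2(\lambda)$, $P$ acts as the orthogonal projection onto the orthogonal complement of the null space of $K$.

For $h>0$ this is the Euclidean setting \eqref{eq:bp}-\eqref{eq:W}. To see this, let $\mathsf L$, $\mathsf M$ and $\mathsf M_\partial$ be the stiffness, mass and boundary mass matrices, and put
\begin{equation}\label{eq:A}
\mathsf A=\mathsf M_\partial^{1/2}[\mathsf L+\epsilon\mathsf M]^{-1}\tilde{\mathsf M},\qquad\tilde{\mathsf M}=\textnormal{diag}(|\Omega_x|^{1/2}).
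\end{equation}
This is the matrix of \cite[Appendix B]{EN} when the source basis consists of the normalized characteristic functions of the cells $\Omega_x$ and the load is lumped at the nodes. If we identify $\xx$ with $\mu=\sum_{y\in X}[\xx]_y|\Omega_y|^{1/2}\delta_y$, then $\|\xx\|_2$ is the $L^2(\lambda)$-norm of the density of $\mu$, and hence
\[
\|\mathsf A\xx\|_2=\|K\mu\|_{L^2(\partial\Omega)},\qquad\|\mathsf P\xx\|_2=\|P\mu\|,\qquad\|\mathsf W\xx\|_1=\|\mu\|_w .
\]

The letters $C$ and $c$ denote positive constants which depend only on $\Omega$ and $\epsilon$, and on any parameter shown as a subscript. In particular, they never depend on $h$ or on the sources. We write
\[
d(x)=\dist(x,\partial\Omega)+h,\quad q_y(x)=\frac{|x-y|}{d(y)},\quad\psi_y=(1+q_y)^{-n},\quad n=2\nu+2,
\]
\[
B_y=\{x\in X:q_y(x)\le1/8\},\qquad B_y^*=\{x\in X:q_y(x)\le1/2\}.
\]
Note that $d$ is $1$-Lipschitz and $d\ge h$. A set $Y=\{y_j\}\subset X$ is called {\em $R$-separated} if \eqref{eq:sep} holds.

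For $h=0$ we put $Dv=\nabla v$ and $|\nabla_hv|=|\nabla v|$. For $h>0$, $Dv$ is the vector of forward difference quotients, and $|\nabla_hv|(x)=h^{-1}\max|v(x')-v(x)|$, where $x'$ runs over the vertices of the grid cubes in $\Ob$ which contain $x$. We will use four standard facts. The first is the exterior corkscrew property of bounded Lipschitz domains, and the others are verified in the appendices.
\begin{description}
\item[(F1)] There is $c_0>0$ such that, for $y\in X$ and $r\ge d(y)$, some ball $B(z,2c_0r)$ with $|z-y|\le2r$ is disjoint from $\Ob$.
\item[(F2)] $L$ has an even fundamental solution $\Phi$, which is smooth on $\RR^\nu\setminus\{0\}$, and on $\RR^\nu$ if $h>0$, and
\[
|\partial^\gamma\Phi(x)|\le C_\gamma(|x|+h)^{2-\nu-|\gamma|},\qquad|\gamma|\ge1 .
\]
For $h>0$, being a fundamental solution means that $L\Phi(0)=h^{-\nu}$ and that $L\Phi=0$ at the other grid points.
\item[(F3)] For smooth $\chi$ and $x\in X\cap\Omega$, with suprema taken over $x+[-h,h]^\nu$,
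\[
|L(\chi v)-\chi Lv|(x)\le C\left(|\nabla_hv|(x)\sup|\nabla\chi|+|v(x)|\sup|\nabla^2\chi|\right).
\]
\item[(F4)] Let $Lv=0$ on $X\cap\Omega$ and, if $h=0$, let $v$ be smooth near $\Ob$. Then $v=v_p\in\HH$ for some $p$ with
\[
\|p\|_{L^2(\partial\Omega)}^2\le C\int(|v|+|\nabla_hv|)^2\,d\varsigma .
\]
Here $\varsigma$ is the surface measure of $\partial\Omega$ if $h=0$, and $\varsigma=h^{\nu-1}\sum_{x\in X\cap\partial\Omega}\delta_x$ if $h>0$.
\end{description}

\section{Motivation}\label{sec:motivation}
To recover sources with signs $\sigma_j$ at the points $y_j$, we need a certificate: a function $V\in\HH$ with $V(y_j)=\sigma_jw(y_j)$ and $|V|<w$ elsewhere. For one source, the unit vector
\[
\kappa_y=P\delta_y/w(y)
\]
will do, because $\kappa_y(x)=w(x)(\kappa_x,\kappa_y)$. This is the mechanism behind \cite[Theorem 4.2]{EN}. The certificate used in \cite{ENpot} is $\sum_j\sigma_j\kappa_{y_j}$, with terms of disjoint supports. For $h=0$, however, the functions $\kappa_y$ are real analytic, so their supports are never disjoint.

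The overlap is not a small perturbation either. As an illustration, take the upper half-plane and $\epsilon=0$, for which
\[
(\kappa_z,\kappa_\zeta)=-4\,\mathrm{Im}\,z\;\mathrm{Im}\,\zeta\;\mathrm{Re}\,(z-\bar\zeta)^{-2}.
\]
A row of sources at depth $\delta\ll1/R$ with spacing $R\delta$ contributes about $c/R$ to $\sum_j|(\kappa_{\mathrm i},\kappa_{y_j})|$, however small $\delta$ is. Rows at the depths $(2R)^{-k}$, $k=2,3,\dots$, together form an $R$-separated set. Thus, for every fixed $R$, the sum of the interactions is unbounded.

We will instead cut off each $\kappa_{y_j}$ slowly, over many scales, so that the pieces do have disjoint supports. Their sum is bounded by $w$ and nearly solves $LV=0$. We remove the residual with a right inverse of $L$ whose kernel decays fast, and then restore the value and the gradient at each source. The total correction is a small fraction of the gap between $w$ and the glued function, no matter how many sources there are.

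\section{Analysis}\label{sec:analysis}
Let $\mu^*\in\MM$ be the true source. With the numbering of \cite{EN}, we study the following two problems.
\begin{itemize}
\item \textbf{Problem 0:}
\[
\min_{\mu\in\MM}\left\{\frac12\|K\mu-b\|_{L^2(\partial\Omega)}^2+\alpha\|\mu\|_w\right\}.
\]
\item \textbf{Problem I:}
\[
\min_{\mu\in\MM}\|\mu\|_w\quad\textnormal{subject to}\quad K\mu=K\mu^* .
\]
\end{itemize}

\subsection{Properties of the weights}
We call $y\in X$ {\em deep} if $d(y)\ge64\sqrt\nu\,h$, which is always the case for $h=0$. We put $J_yv=(v(y),d(y)Dv(y))$ if $y$ is deep, and $J_yv=v(y)$ otherwise. The first lemma records the classical interior estimates in a form which covers both settings.

\begin{lemma}\label{lem:interior}
Let $y\in X$, and let $v$ be any function with $Lv=0$ on $B_y^*\cap\Omega$.
\begin{description}
\item[(a)] If $y$ is deep, then $v(x)=(v,k_x)$ for $x\in B_y$. The functions $k_x$ do not depend on $v$, are supported in $B_y^*$, are defined for all $x\in\RR^\nu$ with $q_y(x)\le1/8$, and satisfy
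\[
|\partial_x^\gamma k_x|\le C_\gamma d(y)^{-\nu-|\gamma|},\qquad|\gamma|\ge1 .
\]
For each $\xi\in X$, the function $x\mapsto k_x(\xi)$ is annihilated by $L$ at $x=y$.
\item[(b)] With $N=d(y)^{-\nu}\int_{B_y^*}|v|\,d\lambda$ we have $|J_yv|\le CN$ and $|v-v(y)|\le CNq_y$ on $B_y$. If $J_yv=0$, then $|v|\le CNq_y^2$ on $B_y$.
\end{description}
\end{lemma}
\begin{proof}
(a) Choose a smooth $\chi$ with $\chi=1$ for $q_y\le1/4$, $\chi=0$ for $q_y\ge3/8$, and $|\nabla^k\chi|\le Cd(y)^{-k}$, $k=1,2$. Put $\Phi_x=\Phi(\cdot-x)$ and $k_x=\chi L\Phi_x-L(\chi\Phi_x)$. Since $L$ is symmetric, $(v,k_x)=v(x)-(Lv,\chi\Phi_x)=v(x)$ for $x\in B_y$. The commutator $k_x$ vanishes where $\chi$ is constant on the stencil, and it only involves $\Phi$ at distance at least $d(y)/16$ from the origin. The other assertions thus follow from (F2) and (F3).

(b) If $y$ is deep, then $\tilde v(x)=(v,k_x)$ is a smooth extension of $v|_{B_y}$ with $|\nabla^k\tilde v|\le CNd(y)^{-k}$, $k=1,2$. This bounds $v-v(y)$ and $Dv(y)$, and averaging $|v(y)|\le|v(x)|+CN$ over $B_y$ bounds $v(y)$. If $J_yv=0$, then $|\nabla\tilde v(y)|\le CNhd(y)^{-2}$. Taylor's formula gives the last claim, because $h\le|x-y|$ for $x\in X\setminus\{y\}$. If $y$ is not deep, then $|v|\le CN$ on $B_y$ and $q_y\ge c$ on $X\setminus\{y\}$, and the claims are immediate.
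\end{proof}

From (b) at the deep points, and from $|v|\le Ch^{-\nu/2}\|v\|$ at the others, we get
\begin{equation}\label{eq:pointwise}
|v|+d\,|\nabla_hv|\le Cd^{-\nu/2}\|v\|\quad\mbox{on }X,\qquad v\in\HH .
\end{equation}
Next we show that $\HH$ contains rapidly decaying functions with prescribed local behaviour.

\begin{lemma}\label{lem:decay}
For each $\Lambda\ge1$ there is $h_\Lambda>0$ with the following property. If $0\le h\le h_\Lambda$ and $y\in X$, then each of the conditions
\begin{description}
\item[(a)] $J_yv=\cc$, for a given $\cc$ with $|\cc|\le1$,
\item[(b)] $v(x)=0$ and $v(y)=q_y(x)$, for a given $x\in X$ with $0<q_y(x)\le\Lambda$,
\end{description}
is satisfied by some $v\in\HH$ with $|v|\le C_\Lambda\psi_y$. In particular, $\|v\|\le C_\Lambda d(y)^{\nu/2}$.
\end{lemma}
\begin{proof}
Let $M\ge1$, $h\le1/M$ and $r=\Lambda d(y)+Mh$, and take $z$ from (F1). Let $\mathcal C$ be the set of functions $r^{\nu-2}\Phi*\tau$, where $\tau$ is a finitely supported measure in $B(z,c_0r)$ which has total variation at most $1$ and annihilates the polynomials of degree less than $n$. For $h>0$ we require that $\tau$ is supported on the grid. The set $\mathcal C$ is convex and symmetric, and its members belong to $\HH$ by (F4). By Taylor's formula and (F2),
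\begin{equation}\label{eq:multipole}
|v(\xi)|\le C(1+|\xi-y|/r)^{-n},\qquad v\in\mathcal C,\ \xi\in X .
\end{equation}
Consider the functionals
\[
F(v)=\beta_0v(y)+r\beta\cdot Dv(y)\quad\mbox{and}\quad F(v)=\beta_0v(y)+r\beta_1\frac{v(x)-v(y)}{|x-y|},
\]
where $(\beta_0,\beta)$ and $(\beta_0,\beta_1)$ are unit vectors and $x$ is as in (b). We claim that, for some $M$ depending only on $\Lambda$, $\Omega$ and $\epsilon$, we always have $\sup_{\mathcal C}F\ge1/M$.

If not, there is a counterexample for each $M=1,2,\dots$. Translate and rescale it so that $y=0$ and $r=1$. The mesh size becomes $h/r\le1/M$, and $\epsilon$ becomes $\epsilon r^2$, which is bounded. Along a subsequence, $\epsilon r^2\to\epsilon_\infty\ge0$, and $z$, $x$, $x/|x|$ and the coefficients converge. We keep the names $z$ and $x$ for the limits. The functionals converge to a distribution $F_\infty\ne0$ of order at most one, supported in a set $Z\subset\{0,x\}$ outside $B(z,2c_0)$. By Appendix \ref{app:fundamental}, all derivatives of positive order of the rescaled $\Phi$ converge, locally uniformly away from the origin, to those of the standard fundamental solution $\Phi_\infty$ of $-\Delta+\epsilon_\infty$.

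The function $U=\Phi_\infty*F_\infty$ is locally integrable, and it is real analytic off $Z$. Let $\tau$ be $2^{-n}$ times a mixed finite difference of order $n$, supported in $B(z,c_0)$. It is a limit of such differences supported on the grids, and these have total mass zero. Passing to the limit in the counterexamples, we find that $\int U\,d\tau=0$. Hence $U$ is a polynomial in $B(z,c_0)$, and therefore in the connected set $\RR^\nu\setminus Z$. But then $F_\infty=(-\Delta+\epsilon_\infty)U$ is a polynomial with finite support, i.e., zero. This contradiction proves the claim.

Fix such an $M$ and put $h_\Lambda=1/M$. By the claim and convexity, the images of $\mathcal C$ under
\[
v\mapsto(v(y),rDv(y))\quad\mbox{and}\quad v\mapsto\left(v(y),r\frac{v(x)-v(y)}{|x-y|}\right)
\]
contain the open ball of radius $1/M$ about the origin. Since $d(y)\le r\le(\Lambda+M)d(y)$, the lemma follows from \eqref{eq:multipole}.
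\end{proof}

We can now quantify the single-source certificate. In particular, the assumption of \cite{EN} that no two columns are parallel holds for the matrix \eqref{eq:A} when $h$ is small.

\begin{lemma}\label{lem:weights}
There is $h_0>0$ such that, for $0\le h\le h_0$ and $y\in X$,
\begin{align}
cd^{-\nu/2}\le w&\le Cd^{-\nu/2}&&\mbox{on }X,\label{eq:w}\\
|\kappa_y|&\le\left(1-c\min\{1,q_y^2\}\right)w&&\mbox{on }X,\label{eq:gap}\\
|\kappa_y-w|&\le Cq_y^2\,w&&\mbox{on }B_y.\label{eq:touch}
\end{align}
\end{lemma}
\begin{proof}
The upper bound in \eqref{eq:w} follows from \eqref{eq:pointwise}. Lemma \ref{lem:decay}(a), with $\Lambda=1$, gives $v_0\in\HH$ with $v_0(y)=1$ and $|v_0|\le C\psi_y$. Thus $w(y)\ge1/\|v_0\|\ge cd(y)^{-\nu/2}$.

Let $x\in X\setminus\{y\}$, $q=q_y(x)$ and $t=\min_\pm\|\kappa_y\pm\kappa_x\|$. Then $|\kappa_y(x)|=(1-t^2/2)w(x)$ and
\[
t\,\|v\|\ge\frac{|v(y)|}{w(y)}-\frac{|v(x)|}{w(x)},\qquad v\in\HH .
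\]
Since $d(x)\le(1+q)d(y)$, the choice $v=v_0$ gives $t\ge c-C(1+q)^{\nu/2-n}$. Fix $\Lambda$ such that this is at least $c/2$ for $q\ge\Lambda$. For $q\le\Lambda$, the function in Lemma \ref{lem:decay}(b) gives $t\ge cq$. This proves \eqref{eq:gap}, with $h_0=\min\{h_1,h_\Lambda\}$.

For $x\in B_y$, Lemma \ref{lem:interior}(b) shows that $\|P\delta_x-P\delta_y\|\le Cq\,d(y)^{-\nu/2}$. Hence $\|\kappa_x-\kappa_y\|\le2\|P\delta_x-P\delta_y\|/w(y)\le Cq$. Now \eqref{eq:touch} follows from $1-\kappa_y(x)/w(x)=\frac12\|\kappa_x-\kappa_y\|^2$.
\end{proof}

\subsection{Construction of a dual certificate}
For $\Theta\ge1$ and $y\in X$, let
\[
U_y^\Theta=\{x\in X:\ q_y(x)\le\Theta,\ \Theta^{-1}d(y)\le d(x)\le\Theta d(y)\}.
\]
In the next lemma, $g$ is any function on $X$ if $h>0$, and $g\in C_c^\infty(\Omega)$ if $h=0$.

\begin{lemma}\label{lem:T}
There is a linear operator $T$ such that $Tg$ is smooth near $\Ob$ and $LTg=g$ on $X\cap\Omega$. If $|g|\le d^{-\nu/2-2}$, then
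\begin{equation}\label{eq:Tglobal}
|Tg|\le Cd^{-\nu/2}\quad\mbox{on }X .
\end{equation}
If, in addition, $g$ vanishes outside $U_y^\Theta$, then
\begin{equation}\label{eq:Tlocal}
|Tg|+d(y)|\nabla_hTg|\le C_\Theta\,d(y)^{-\nu/2}\psi_y\quad\mbox{on }\overline X .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi\in X$. We apply (F1) with $r$ equal to a large fixed multiple of $d(\xi)$. This gives a tensor grid of $n^\nu$ points $z_k$, with spacing comparable to $d(\xi)$, such that $|z_k-\xi|\le Cd(\xi)$ and $\dist(z_k,\Ob)\ge cd(\xi)$. For $h>0$ we take the points in $h\ZZ^\nu$, which is possible since $d(\xi)\ge h$. For $h=0$ we use the same points for all $\xi$ in each cube of a Whitney partition of $\Omega$. The tensor Lagrange polynomials $\ell_k$ of these points satisfy $|\ell_k(\xi)|\le C$, and $\delta_\xi-\sum_k\ell_k(\xi)\delta_{z_k}$ annihilates the polynomials of degree less than $n$. Define
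\[
G(x,\xi)=\Phi(x-\xi)-\sum_k\ell_k(\xi)\Phi(x-z_k),\qquad Tg(x)=\int G(x,\xi)g(\xi)\,d\lambda(\xi).
\]
For a given $g$, only finitely many poles $z_k$ occur, and they lie outside $\Ob$. Hence $Tg$ is smooth near $\Ob$ and $LTg=g$ on $X\cap\Omega$.

We claim that, for $x\in\Ob$,
\begin{equation}\label{eq:G}
|G(x,\xi)|+d(\xi)|\nabla_xG(x,\xi)|\le\frac{Cd(\xi)}{(|x-\xi|+h)^{\nu-1}}\left(1+\frac{|x-\xi|}{d(\xi)}\right)^{1-n}.
\end{equation}
If $|x-\xi|\ge2\max_k|z_k-\xi|$, then Taylor's formula and (F2) bound the left side by $Cd(\xi)^n|x-\xi|^{2-\nu-n}$, as required. Otherwise $|x-\xi|\le Cd(\xi)$, and each $|x-z_k|$ is comparable to $d(\xi)$. The gradient bound then follows directly from (F2). Since $\sum_k\ell_k=1$, we have $G=\sum_k\ell_k(\xi)[\Phi(x-\xi)-\Phi(x-z_k)]$. As $\nu\ge2$, we can join $x-\xi$ to $x-z_k$ by a curve of length at most $Cd(\xi)$ which stays at distance at least $c|x-\xi|$ from the origin. Integrating $\nabla\Phi$ along it completes the proof of \eqref{eq:G}.

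Now $n-1\ge\nu/2+1$ and $d(\xi)+|x-\xi|\ge\frac12(d(x)+|x-\xi|)$. Therefore
\[
|Tg(x)|\le C\int\frac{d\lambda(\xi)}{(|x-\xi|+h)^{\nu-1}(d(x)+|x-\xi|)^{\nu/2+1}}\le Cd(x)^{-\nu/2},
\]
which is \eqref{eq:Tglobal}. On $U_y^\Theta$, $d(\xi)$ is comparable to $d(y)$. If $q_y(x)\le2\Theta$, the integral of the right side of \eqref{eq:G} over $U_y^\Theta$ is at most $C_\Theta d(y)^2$. If $q_y(x)>2\Theta$, then $|x-\xi|\ge|x-y|/2$, and the integral is at most $C_\Theta d(y)^2q_y(x)^{2-\nu-n}$. This gives \eqref{eq:Tlocal} on $\Ob$ with $\nabla$ in place of $\nabla_h$, and the mean value theorem gives it for $\nabla_h$.
\end{proof}

For $Y=\{y_j\}\subset X$ we abbreviate $d_j=d(y_j)$, $q_j=q_{y_j}$, $B_j=B_{y_j}$, and so on, and we put
\[
\omega=\min\Big\{1,\inf_jq_j^2\Big\},\qquad\Gamma=\Big(\sum_jd_j^{-3}\Big)^{1/2}.
\]
The following lemma is the core of the paper.

\begin{lemma}[Dual certificate]\label{lem:cert}
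There is $R\ge1$, depending only on $\Omega$ and $\epsilon$, with the following property. Let $0\le h\le h_0$, let $Y=\{y_1,\dots,y_s\}$ be $R$-separated, and let $\sigma_1,\dots,\sigma_s\in\{-1,1\}$. Then the sets $B_j^*$ are disjoint, and there is $V=v_p\in\HH$ with
\begin{align}
|V|&\le(1-c\,\omega)w\quad\mbox{on }X,\label{eq:cert1}\\
|V-\sigma_jw|&\le C\omega w\quad\mbox{on }B_j,\quad j=1,\dots,s,\label{eq:cert2}\\
\|V\|&\le C\sqrt s,\qquad\|p\|_{L^2(\partial\Omega)}\le C\Gamma.\label{eq:cert3}
\end{align}
\end{lemma}
\begin{proof}
The construction involves a large parameter $\rho\ge1$. Until $\rho$ is fixed, no constant $C$ or $c$ depends on it.

\medskip\noindent\textit{Cut-off functions:}
There is a function $\tilde d$, smooth where $d>0$, with $cd\le\tilde d\le Cd$ and $|\nabla^k\tilde d|\le Cd^{1-k}$, $k=1,2$. One may take the regularized distance \cite[Ch.~VI, Theorem 2]{Stein} from $(x,h)$ to $\partial\Omega\times\{0\}$ in $\RR^{\nu+1}$. Fix a smooth $\varphi:\RR\to[0,1]$ which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and put
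\[
\chi_j(x)=\varphi\left(\frac1\rho\log\frac{|x-y_j|^2+d_j^2}{\tilde d(x)\,d_j}\right).
\]
Since $d(x)\le|x-y_j|+d_j$, we have
\begin{equation}\label{eq:chi}
|\nabla^k\chi_j|\le C\rho^{-1}d^{-k},\qquad k=1,2 .
\end{equation}
Within distance $\sqrt\nu h$ of $B_j^*$, the logarithm is at most $C$, so $\chi_j=1$ there if $\rho$ is large. On the support of $\chi_j$ we have $(|x-y_j|+d_j)^2\le Ce^{2\rho}d(x)d_j$, and thus $|x-y_j|+d_j\le Ce^{2\rho}\min\{d(x),d_j\}$. Consequently, all points of $X$ within distance $\sqrt\nu h$ of this support belong to $U_j=U_{y_j}^\Theta$, where $\Theta=Ce^{2\rho}$. In particular, $B_j^*\subset U_j$.

If $U_i$ meets $U_j$ and $d_i\le d_j$, then $d_j\le\Theta^2d_i$ and $|y_i-y_j|\le2\Theta^3d_i$. We put $R=3\Theta^3$, so that the sets $U_j$ are disjoint.

\medskip\noindent\textit{Gluing:}
Given $v_1,\dots,v_s\in\HH$, let $g_j=L(\chi_jv_j)$ on $X\cap\Omega$ and $g_j=0$ on $X\cap\partial\Omega$. Then $g_j$ vanishes on $B_j^*$ and outside $U_j$. By (F3), \eqref{eq:pointwise} and \eqref{eq:chi},
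\[
|g_j|\le C\rho^{-1}d^{-\nu/2-2}\|v_j\| .
\]
Put
\[
e=T\Big(\sum_jg_j\Big),\qquad V=\sum_j\chi_jv_j-e .
\]
Then $LV=0$ on $X\cap\Omega$. For $h=0$ the cut-offs have compact support in $\Omega$, so (F4) applies in both settings and $V=v_p\in\HH$. Because the $g_j$ have disjoint supports, \eqref{eq:Tglobal} gives a bound which is independent of $s$:
\begin{equation}\label{eq:e}
|e|\le C\rho^{-1}d^{-\nu/2}\max_i\|v_i\| .
\end{equation}
Moreover, $Le=0$ on each $B_j^*\cap\Omega$, and Lemma \ref{lem:interior}(b) yields
\begin{equation}\label{eq:Je}
d_j^{\nu/2}|J_je|\le C\rho^{-1}\max_i\|v_i\| .
\end{equation}

\medskip\noindent\textit{Correction at the sources:}
Applying Lemma \ref{lem:decay}(a) to the coordinate vectors, we obtain linear maps $E_j$ into $\HH$ with $J_jE_j\cc=d_j^{-\nu/2}\cc$ and $\|E_j\cc\|\le C|\cc|$. We choose
\[
v_j=\sigma_j\kappa_j+E_j\cc_j .
\]
The function $e$ depends linearly on $(v_j)$, so the map $(\cc_j)\mapsto(d_j^{\nu/2}J_je)$ is affine. By \eqref{eq:Je}, its Lipschitz constant and its value at zero are at most $C/\rho$ in the norm $\max_j|\cc_j|$. For large $\rho$ it thus has a fixed point with $\max_j|\cc_j|\le C/\rho$, which we use from now on. We write
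\[
V=\sum_j\sigma_j\chi_j\kappa_j+S,\qquad S=\sum_j\chi_jE_j\cc_j-e .
\]
By \eqref{eq:w} and \eqref{eq:e}, $|S|\le C\rho^{-1}w$. Furthermore, $LS=0$ on $B_j^*\cap\Omega$, and the fixed point equation says that $J_jS=0$. Lemma \ref{lem:interior}(b) and \eqref{eq:w} give $|S|\le C\rho^{-1}q_j^2w$ on $B_j$. Since $\omega=q_j^2$ on $B_j$, and $\omega\ge1/64$ outside these sets,
\begin{equation}\label{eq:S}
|S|\le C\rho^{-1}\omega w\quad\mbox{on }X .
\end{equation}
At each point at most one $\chi_j$ is nonzero. Hence \eqref{eq:gap} and \eqref{eq:S} imply that
\[
|V|\le\left(1-c\,\omega+C\rho^{-1}\omega\right)w .
\]
We now fix $\rho$ so large that $C/\rho\le c/2$ in this inequality. This determines $R$ and proves \eqref{eq:cert1}. On $B_j$ we have $V=\sigma_j\kappa_j+S$, so \eqref{eq:cert2} follows from \eqref{eq:touch} and \eqref{eq:S}.

\medskip\noindent\textit{Norm estimates:}
We have $V=\sum_jV_j$ with $V_j=\chi_jv_j-Tg_j$. By \eqref{eq:pointwise}, \eqref{eq:chi} and \eqref{eq:Tlocal},
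\begin{equation}\label{eq:Vj}
|V_j|+d_j|\nabla_hV_j|\le Cd_j^{-\nu/2}\psi_j .
\end{equation}
Let $(\pi,m)$ be $(\lambda,\nu)$ or $(\varsigma,\nu-1)$. Balls of radius $t\ge h$ have $\pi$-measure at most $Ct^m$, and $n/2=\nu+1$, so $\int\psi_i^{1/2}d\pi\le Cd_i^m$. If $d_i\le d_j$, the triangle inequality gives $\psi_i\psi_j\le\psi_j(y_i)$. As also $\psi_i\psi_j\le\psi_i$, we get $\int\psi_i\psi_j\,d\pi\le Cd_i^m\psi_j(y_i)^{1/2}$.

For $k\ge0$, the points $y_j$ with $2^kd_i\le d_j<2^{k+1}d_i$ are at least $2^kd_i$ apart, so the sum of $\psi_j(y_i)^{1/2}$ over them is at most $C$. Summing over $k$, we conclude that, for $\beta>0$,
\[
\int\Big(\sum_jd_j^{-\beta}\psi_j\Big)^2d\pi\le C\sum_id_i^{m-\beta}\sum_{j:\,d_j\ge d_i}d_j^{-\beta}\psi_j(y_i)^{1/2}\le C_\beta\sum_id_i^{m-2\beta}.
\]
With $\pi=\lambda$ and $\beta=\nu/2$, this and \eqref{eq:Vj} give $\|V\|^2\le Cs$. With $\pi=\varsigma$ and $\beta=\nu/2+1$, using (F4) and $d_j\le C$, they give $\|p\|_{L^2(\partial\Omega)}^2\le C\sum_jd_j^{-3}$.
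\end{proof}

\subsection{Weighted basis pursuit}
We measure an error $\theta=\mu-\mu^*$ by
\[
\EE(\theta)=\int\omega w\,d|\theta|+\sum_j\left|\int_{B_j}w\,d\theta\right| .
\]
The first term penalizes mass placed away from the true positions, and the second compares the weighted magnitudes near each source. The passage from certificates to bounds of this kind is standard, cf.\ \cite{CFGnoise,PKP}.

\begin{theorem}[Exact recovery of separated sources and sinks]\label{thm:main}
There are $R$ and $h_0>0$, depending only on $\Omega$ and $\epsilon$, such that the following holds for $0\le h\le h_0$. If $Y\subset X$ is a finite or countable $R$-separated set, then every $\mu^*\in\MM$ concentrated on $Y$ is the unique solution of Problem I. In particular, for the matrix \eqref{eq:A} and the weights \eqref{eq:W}, every $\xx^*$ with $R$-separated support is the unique solution of \eqref{eq:bp}.

If $Y$ has $s<\infty$ points, then, for all $\mu\in\MM$ and $\theta=\mu-\mu^*$,
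\begin{equation}\label{eq:stable}
c\,\EE(\theta)\le\|\mu\|_w-\|\mu^*\|_w+C\min\left\{\sqrt s\,\|P\theta\|,\ \Gamma\|K\theta\|_{L^2(\partial\Omega)}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $Y$ be finite, and denote the minimum in \eqref{eq:stable} by $t$. By \eqref{eq:cert3}, every certificate $V$ from Lemma \ref{lem:cert} satisfies $|\int V\,d\theta|\le Ct$. Since $\omega$ vanishes on $Y$,
\[
I:=\int\omega w\,d|\theta|=\int\omega w\,d|\mu| .
\]
First choose the signs such that $\sigma_j\mu^*(\{y_j\})\ge0$. Then $\int V\,d\mu^*=\|\mu^*\|_w$ by \eqref{eq:cert2}, and \eqref{eq:cert1} gives
\[
cI\le\|\mu\|_w-\int V\,d\mu\le\|\mu\|_w-\|\mu^*\|_w+Ct .
\]
Next choose the signs such that $\sigma_j\int_{B_j}w\,d\theta\ge0$, and call the certificate $V'$. We use \eqref{eq:cert2} on the sets $B_j$, and $|V'|\le w\le64\,\omega w$ outside them, to get
\[
\sum_j\left|\int_{B_j}w\,d\theta\right|\le\int V'\,d\theta+CI\le Ct+CI .
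\]
These two inequalities imply \eqref{eq:stable}.

Now suppose that $K\mu=K\mu^*$ and $\|\mu\|_w\le\|\mu^*\|_w$. If $Y$ is finite, \eqref{eq:stable} gives $\EE(\theta)=0$. If $Y$ is infinite, let $\mu_s^*$ be the restriction of $\mu^*$ to $\{y_1,\dots,y_s\}$, and apply \eqref{eq:stable} to $\mu_s^*$ and $\mu_s^*+\theta$. The right side is at most $2\|\mu^*-\mu_s^*\|_w$, which tends to zero. The function $\omega$ of the finite set dominates that of $Y$, so again $\EE(\theta)=0$.

Because the sets $B_j^*$ are disjoint, $\omega>0$ outside $Y$, and $y_j$ is the only point of $Y$ in $B_j$. Hence $\EE(\theta)=0$ implies that $\theta$ is concentrated on $Y$ and that $\theta(\{y_j\})=0$ for all $j$. Thus $\mu=\mu^*$.
\end{proof}

A single point is always $R$-separated, so for our forward operators the case $s=1$ is the conclusion of \cite[Theorem 4.2]{EN}. At the other extreme, let $\Omega$ be the unit cube and let $h$ be small. A layer of nodes at a fixed number of cells from a face contains an $R$-separated set with a number of points of order $h^{1-\nu}$. This order cannot be improved by any choice of weights: the columns used by a unique solution of \eqref{eq:bp} are linearly independent, and the rank of $\mathsf A$ is the number of boundary nodes.

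\subsection{Regularized problems and noisy data}
Problem 0 has a solution. For $h>0$ this is clear. For $h=0$ and $v\in\HH$, Lemma \ref{lem:interior}(b) and \eqref{eq:w} show that $v/w$ is continuous and tends to zero at $\partial\Omega$. Hence $w\mu\mapsto K\mu$ is weak*-to-weak continuous on the finite measures on $\Omega$, and the direct method applies.

\begin{theorem}\label{thm:noise}
Let $h$, $Y$ and $\mu^*$ be as in Theorem \ref{thm:main}, with $s<\infty$, and assume that $\|b-K\mu^*\|_{L^2(\partial\Omega)}\le\eta$. For every $\alpha>0$, every solution $\mu_\alpha$ of Problem 0 satisfies
\[
\EE(\mu_\alpha-\mu^*)\le C\,\frac{(\eta+\alpha\Gamma)^2}{\alpha}.
\]
In particular, if $\eta>0$, the choice $\alpha=\eta/\Gamma$ gives $\EE(\mu_\alpha-\mu^*)\le C\Gamma\eta$. The same statements hold with $K$, $L^2(\partial\Omega)$ and $\Gamma$ replaced by $P$, $L^2(\lambda)$ and $\sqrt s$.
\end{theorem}
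\begin{proof}
Put $t=\|K(\mu_\alpha-\mu^*)\|_{L^2(\partial\Omega)}$. Comparing the cost of $\mu_\alpha$ with that of $\mu^*$ and expanding the square, we find that
\[
\alpha\left(\|\mu_\alpha\|_w-\|\mu^*\|_w\right)\le\eta t-\tfrac12t^2 .
\]
By \eqref{eq:stable},
\[
c\,\alpha\,\EE(\mu_\alpha-\mu^*)\le(\eta+C\alpha\Gamma)t-\tfrac12t^2\le\tfrac12(\eta+C\alpha\Gamma)^2 .
\]
The proof for $P$ is identical.
\end{proof}

The version with $P$ corresponds to the modified fidelity term of \cite[Problem III]{EN}. The version with $K$ concerns the original problem \eqref{eq:intro}-\eqref{eq:state}. Its constant involves the depths of the sources, but not the small singular values of $\mathsf A$.

\subsection{Necessity of the separation condition}
\begin{theorem}\label{thm:fail}
There is $r_0>0$, depending only on $\Omega$ and $\epsilon$, such that, for $0\le h\le h_0$, a measure $\mu^*\in\MM$ is not a solution of Problem I in either of the following cases.
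\begin{description}
\item[(a)] It has atoms of opposite signs at $y$ and $y'$, where $|y-y'|\le r_0d(y)$.
\item[(b)] It has positive atoms at the $2\nu$ points $y\pm t\ee_i$, $i=1,\dots,\nu$, where $y\in X$ and $0<t\le r_0d(y)$.
\end{description}
\end{theorem}
\begin{proof}
In both cases $h\le r_0d(y)$. For small $r_0$, $y$ is therefore deep, and Lemma \ref{lem:interior}(a) applies. We will find a measure $\theta$ on the given atoms, with the same signs as $\mu^*$, and a measure $\theta'$ with $P\theta'=P\theta$ and $\|\theta'\|_w<\|\theta\|_w$. Then $\mu^*+\tau(\theta'-\theta)$ is feasible and, for small $\tau>0$, has a smaller norm than $\mu^*$.

(a) We may assume that the atom at $y$ is positive. Take $\theta=\delta_y-\delta_{y'}$ and $\theta'=(k_y-k_{y'})\lambda$. Then $P\theta'=P\theta$ and $|k_y-k_{y'}|\le Cr_0d(y)^{-\nu}$. By \eqref{eq:w}, $\|\theta'\|_w\le Cr_0w(y)<\|\theta\|_w$ if $r_0$ is small.

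(b) Put $q=t/d(y)$, $\gamma=1+\epsilon t^2/(2\nu)$ and
\[
\theta=\frac1{2\nu}\sum_{i,\pm}\delta_{y\pm t\ee_i},\qquad f=\frac1{2\nu}\sum_{i,\pm}k_{y\pm t\ee_i}-\gamma k_y,\qquad\theta'=\gamma\delta_y+f\lambda .
\]
Then $P\theta'=P\theta$. By Taylor's formula,
\[
f=\frac{t^2}{2\nu}(\Delta_x-\epsilon)k_x\big|_{x=y}+O\big(t^4d(y)^{-\nu-4}\big).
\]
Since $L$ annihilates $x\mapsto k_x$ at $y$, a Taylor expansion of the symmetric stencil \eqref{eq:stencil} shows that $(\Delta_x-\epsilon)k_x|_{x=y}=O(h^2d(y)^{-\nu-4})$. As $h\le t$, we get $|f|\le Cq^4d(y)^{-\nu}$ and $\|f\lambda\|_w\le Cq^4\|\theta\|_w$.

The $2\nu$ points are at least $t$ apart and have comparable weights. Expanding $\|P\theta\|^2$ and applying \eqref{eq:gap} to the cross terms gives $\|P\theta\|\le(1-cq^2)\|\theta\|_w$. Finally, $\|\gamma\delta_y\|_w=\|\gamma P\delta_y\|\le\|P\theta\|+\|f\lambda\|_w$, and therefore
\[
\|\theta'\|_w\le\|P\theta\|+2\|f\lambda\|_w\le(1-cq^2+Cq^4)\|\theta\|_w<\|\theta\|_w
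\]
if $r_0$ is small.
\end{proof}

Thus, for the recovery of all sources and sinks on a set $Y$, $R$-separation is sufficient and $r_0$-separation is necessary. Part (b) shows that the separation hypothesis cannot simply be dropped when all the sources are positive.

\begin{remark}[\bf Sparsest solutions]
It is asked in \cite[Remark 4.5]{EN} whether a sparse source is recovered whenever no sparser source produces the same data. The answer is no, already for two atoms and the state equation \eqref{eq:state}.

Let $\mu^*=\delta_y-\delta_{y'}$ with $0<|y-y'|\le r_0d(y)$, which is possible if $h$ is zero or small. By Theorem \ref{thm:fail}(a), $\mu^*$ is not recovered. Suppose that $K\mu^*=\beta K\delta_z$ for some $z\in X$ and $\beta\in\RR$, and choose a coordinate $i$ in which $y$ and $y'$ differ. There is $\varkappa>0$ such that both $e^{\varkappa x_i}$ and $e^{-\varkappa x_i}$ belong to $\HH$, see Appendix \ref{app:discretization}. Testing with one of them gives $\beta>0$, and testing with the other gives $\beta<0$. Hence no sparser source has the same data.
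\end{remark}

\section{Conclusions}
For the state equation \eqref{eq:state}, the weights \eqref{eq:W} recover every configuration of sources and sinks which is sufficiently separated relative to depth. The required separation does not grow with the number of sources or under mesh refinement, and it is necessary up to a constant factor. The recovery is stable with respect to noise in the boundary data.

Our argument has some limitations. Lemma \ref{lem:decay} uses compactness, so we do not obtain numerical values for $R$ and $h_0$, and the $R$ produced by the proof is presumably far from optimal. The discrete result concerns uniform grids, a lumped load and the exact projection $\mathsf P$. It does not cover a coarser source mesh or weights computed by truncated SVD, as used in the experiments of \cite{EN}. Finally, for $\alpha>0$ we bound the error, but we do not claim that the support is preserved exactly, as it is for one source in \cite[Theorems 4.3 and 4.4]{EN}.

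\appendix

\section{The fundamental solution}\label{app:fundamental}
For $h=0$, the symbol of $L$ is $\hat L(\xi)=|\xi|^2+\epsilon$. For $h>0$ it is, by \eqref{eq:stencil},
\[
\hat L(\xi)=\frac4{h^2}\sum_{i=1}^\nu\sin^2\frac{h\xi_i}2+\epsilon\sum_km_k\cos(hk\cdot\xi).
\]
The last sum is nonnegative, since the mass matrix of the infinite grid is positive semi-definite, and it equals $1$ at $\xi=0$. Choose a real, even $\vartheta\in C_c^\infty((-3\pi/2,3\pi/2)^\nu)$ with $\sum_{k\in\ZZ^\nu}\vartheta(\cdot+2\pi k)=1$. Then $\vartheta=1$ near the origin. Let $\Phi=\Phi_{h,\epsilon}$ be the inverse Fourier transform of $\vartheta(h\xi)/\hat L(\xi)$. For $h=0$ this is the usual fundamental solution. For $h>0$ and $x\in h\ZZ^\nu$, periodization gives
\[
L\Phi(x)=(2\pi)^{-\nu}\int_{[-\pi/h,\pi/h]^\nu}e^{\mathrm ix\cdot\xi}\,d\xi ,
\]
which is $h^{-\nu}$ for $x=0$ and zero otherwise.

Recall that $\epsilon h^2\le1$. On the support of $\vartheta(h\,\cdot)$ we have $\hat L\ge c|\xi|^2$ and $|\partial^\beta\hat L|\le C_\beta|\xi|^{2-|\beta|}$ for $|\beta|\ge1$. Hence
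\[
\left|\partial^\beta\big(\vartheta(h\xi)/\hat L(\xi)\big)\right|\le C_\beta|\xi|^{-2-|\beta|},
\]
with constants which are independent of both $h$ and $\epsilon$. A dyadic partition of unity and integration by parts give, for $|\gamma|\ge1$,
\[
|\partial^\gamma\Phi(x)|\le C_\gamma\sum_{l\in\ZZ,\ 2^lh\le C}\frac{2^{l(\nu-2+|\gamma|)}}{(1+2^l|x|)^{\nu+|\gamma|}}\le C_\gamma(|x|+h)^{2-\nu-|\gamma|}.
\]
This proves (F2).

Two further properties were used in Lemma \ref{lem:decay}. The first is the scaling law $r^{\nu-2}\Phi_{h,\epsilon}(rx)=\Phi_{h/r,\epsilon r^2}(x)$, which follows from the definition. For the second, let $(h,\epsilon)\to(0,\epsilon_\infty)$ with $\epsilon_\infty\ge0$. The Fourier transform of $\nabla\Phi_{h,\epsilon}$ is bounded by the locally integrable function $C/|\xi|$, and it converges pointwise to $\mathrm i\xi/(|\xi|^2+\epsilon_\infty)$. Thus $\nabla\Phi_{h,\epsilon}\to\nabla\Phi_\infty$ in the sense of distributions. By the uniform bounds above and the Arzel\`a-Ascoli theorem, the convergence holds with all derivatives, locally uniformly in $\RR^\nu\setminus\{0\}$.

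\section{The discretized state equation}\label{app:discretization}
For $h=0$, (F3) is the product rule, (F4) is Green's formula with $p=\partial v/\partial\mathbf n$, and $e^{\pm\sqrt\epsilon x_i}\in\HH$. Now let $h>0$. All $2^\nu$ cubes around a node $x\in X\cap\Omega$ lie in $\Ob$, and the Kuhn triangulation gives
\begin{equation}\label{eq:stencil}
Lv(x)=\sum_{i=1}^\nu\frac{2v(x)-v(x+h\ee_i)-v(x-h\ee_i)}{h^2}+\epsilon\sum_{k\in\{-1,0,1\}^\nu}m_kv(x+hk).
\end{equation}
The numbers $m_k=m_{-k}\ge0$ are independent of $h$ and have sum $1$. Thus $Lv(x)=\sum_kl_kv(x+hk)$ with $l_k=l_{-k}$ and $|l_k|\le Ch^{-2}$, and
\begin{align*}
(L(\chi v)-\chi Lv)(x)&=\sum_kl_k[\chi(x+hk)-\chi(x)][v(x+hk)-v(x)]\\
&\quad+v(x)\sum_kl_k[\chi(x+hk)-\chi(x)].
\end{align*}
The first order terms in the last sum cancel by symmetry, and (F3) follows.

For (F4), let $p$ be the trace of a finite element function such that $\int_{\partial\Omega}pN_x=a(v,N_x)$ at all boundary nodes $x$. At the interior nodes both sides vanish, so $v=v_p$. The boundary mass matrix, restricted to the boundary nodes, has eigenvalues at least $ch^{\nu-1}$. Moreover, $|a(v,N_x)|\le Ch^{\nu-1}(|v|+|\nabla_hv|)(x)$. Therefore
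\[
\|p\|_{L^2(\partial\Omega)}^2\le Ch^{1-\nu}\sum_{x\in X\cap\partial\Omega}a(v,N_x)^2\le C\int(|v|+|\nabla_hv|)^2\,d\varsigma .
\]

Finally, $Le^{\pm\varkappa x_i}$ equals $e^{\pm\varkappa x_i}$ times
\[
-2h^{-2}(\cosh\varkappa h-1)+\epsilon\sum_km_k\cosh(\varkappa hk_i).
\]
This factor is $\epsilon$ at $\varkappa=0$, and it tends to $-\infty$ as $\varkappa\to\infty$ because $\epsilon h^2\le1$. It thus vanishes for some $\varkappa>0$, and then $e^{\pm\varkappa x_i}\in\HH$ by (F4).

\end{document}
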